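# Differentiating MPC without an Implicit Function Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) can be tuned by gradient methods once the solution of its quadratic program has a usable generalized derivative. Zuliani, Balta, and Lygeros supplied one by proving that the dual optimizer is unique, locally Lipschitz, and definable, with an explicit conservative Jacobian. We give a short, elementary proof of their theorem under the same assumptions. Adding the constraint slacks to the diagonal of the dual Hessian makes the dual strongly convex and leaves its nearby solutions unchanged. The Jacobian formula then follows because the derivative of a nonnegative function vanishes at its zeros. We use no implicit function theorem and no stability theorem from parametric optimization.

## I. Introduction

*Model predictive control* (MPC) computes each input from an optimization problem, often a quadratic program (QP). Tuning such a controller by gradient descent requires the sensitivity of the optimizer to the problem data. For example, [2] obtains it by differentiating the Karush–Kuhn–Tucker (KKT) conditions, and [3] uses this technique to learn MPC policies. The optimizer, however, can have kinks where the active set changes.

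*Conservative Jacobians* [4] accommodate such kinks and retain a chain rule. Zuliani, Balta, and Lygeros [1, Theorem 1] constructed one for the dual optimizer of a strongly convex QP satisfying the linear independence constraint qualification (LICQ). This theorem is the basis of their closed-loop tuning method, and is used again in [5], [6]. Their proof follows [7] in writing optimality as a fixed point equation. It sorts the constraints into three classes, reduces a block matrix to establish invertibility, and invokes the nonsmooth definable implicit function theorem of [8].

Other results cover parts of the statement. The strong monotonicity theorem of [7] does not apply directly, because the dual Hessian is usually singular. Lipschitz continuity is classical and can be drawn from the stability theory of Hager [9] or Robinson [10]. Combining that theory with [8, Theorem 2] gives a second proof, which imports two general theorems and still needs the invertibility argument. Results on continuous selections, as presented in [11], presuppose a continuous solution map with smooth pieces, whereas here the data themselves may be nonsmooth.

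In this paper, we prove the whole of [1, Theorem 1] directly from the KKT conditions. The contributions are the following.

1. We derive uniqueness, Lipschitz continuity, and invertibility from the positive definiteness of a single matrix, $H+\operatorname{diag}(s)$, where $H$ is the dual Hessian and $s$ is the vector of slacks.
2. We verify the Jacobian formula with Fermat's rule in one variable. The projector in the fixed point equation is never differentiated, and weakly active constraints need no separate treatment.

The ingredients have precedents. A Gram matrix of constraint gradients plus a diagonal of squared constraint values appears in the multiplier function of Glad and Polak [12]. Our use of the diagonal term replaces the familiar deletion of inactive constraints, as in [10]. Estimate (8) is the standard one for strongly monotone variational inequalities (see e.g. [13]), and the invertibility step is a special case of a known property of P-matrices [14]. Solving a differentiated identity along a path is the idea behind [8, Theorem 2], and complementarity conditions are differentiated along curves in [15]. What we claim is the resulting proof. The theorem belongs to [1].

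Section II states the problem and the assumptions, and Section III recalls the necessary definitions. Section IV proves two lemmas and states the theorem, whose proof is completed in the Appendix. Section V gives an example.

*Notation.* We write $A\succ0$ ($A\succeq0$) for a symmetric positive definite (semidefinite) matrix. Inequalities between vectors hold entrywise, and $\operatorname{diag}(s)$ is the diagonal matrix with diagonal $s$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm, and $P_C$ for the projector onto a closed convex set $C$.

## II. Problem formulation

### A. The MPC problem as a QP

Let $p\in\mathbb R^{n_p}$ collect the measured state and the design parameters (this vector is called $\bar p$ in [1]). The controller solves

$$
\begin{aligned}
\operatorname*{minimize}_y\quad&\tfrac12y^\top Q(p)y+q(p)^\top y\\
\text{subject to}\quad&G(p)y\le g(p),\qquad F(p)y=\phi(p),
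\end{aligned}\tag{1}
$$

where $Q(p)$ is symmetric, and there are $n_{\rm in}$ inequalities and $n_{\rm eq}$ equalities. We adopt the two assumptions of [1].

**Assumption 1.** At each $p$ in a polytopic set $\mathscr Y$, we have $Q(p)\succ0$, problem (1) is feasible, and the LICQ holds. That is, the rows of $F(p)$, together with the rows of $G(p)$ active at the optimizer, are linearly independent.

**Assumption 2.** The data $Q,q,G,g,F,\phi$ are locally Lipschitz definable functions of $p$.

Definability is recalled in Section III. We take the data to be defined on all of $\mathbb R^{n_p}$. Data given only on $\mathscr Y$ can be extended by composition with $P_{\mathscr Y}$.

### B. The dual problem

On the open set $D:=\{p:Q(p)\succ0\}$, define

$$
M:=\begin{bmatrix}G\\F\end{bmatrix},\quad b:=\begin{bmatrix}g\\\phi\end{bmatrix},\quad H:=MQ^{-1}M^\top\succeq0,\quad h:=MQ^{-1}q+b.
$$

By Cramer's rule, $H$ and $h$ are locally Lipschitz and definable on $D$. With $C:=\mathbb R_{\ge0}^{n_{\rm in}}\times\mathbb R^{n_{\rm eq}}$, the dual of (1) is

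$$
\operatorname*{minimize}_{z=(\lambda,\mu)\in C}\quad\tfrac12z^\top H(p)z+h(p)^\top z.\tag{2}
$$

Our goal is to differentiate its optimizer with respect to $p$.

## III. Conservative Jacobians

By a *path* we mean an absolutely continuous curve defined on $[0,1]$. Paths are differentiable almost everywhere, and locally Lipschitz maps send paths to paths.

**Definition 1** ([4], [8]). Let $\varphi$ be locally Lipschitz on an open set. A set-valued map $\mathcal J_\varphi$ on that set is a *conservative Jacobian* of $\varphi$ if it is nonempty-valued and locally bounded, has a relatively closed graph, and satisfies the following along every path $p(\cdot)$ in the set: for almost every $t$,

$$
\frac{d}{dt}\varphi(p(t))=Z\dot p(t)\qquad\text{for all }Z\in\mathcal J_\varphi(p(t)).
$$

**Definition 2** ([16]). Fix an o-minimal structure on the real field. A set is *definable* if it belongs to the structure, and a map is definable if its graph is.

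We need only that definable sets include the semialgebraic sets and are stable under Boolean operations, products, and projections. In particular, compositions of definable maps and preimages of definable sets under them are definable.

The theorem is phrased in terms of conservative Jacobians $\mathcal J_H$ and $\mathcal J_h$ of the data, which we fix arbitrarily. They exist because every locally Lipschitz definable map has a conservative Jacobian [4, Proposition 2]. This fact serves only to give the statement meaning, and we never apply it to the optimizer. For $C^1$ data, the ordinary derivatives will do.

An element $A\in\mathcal J_H(p)$ is a linear map that sends a direction $u$ to a matrix $A[u]$. We write $Az$ for the matrix of $u\mapsto A[u]z$.

As in the proof of [1, Theorem 1], $\mathcal J_{P_C}(v)$ denotes the set of diagonal matrices $J$ with $J_{ii}=1$ for $i>n_{\rm in}$ and, for $i\le n_{\rm in}$,

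$$
J_{ii}=1\ \text{ if }v_i>0,\qquad J_{ii}=0\ \text{ if }v_i<0,\qquad J_{ii}\in[0,1]\ \text{ if }v_i=0.\tag{3}
$$

This map is nonempty-valued and bounded, and its graph is closed.

## IV. Differentiating the MPC policy

Assumptions 1 and 2 hold throughout this section. We omit the argument $p$ when it is clear.

### A. Writing the dual as a complementarity condition

We write $z\perp s$ to mean

$$
z_i\ge0,\quad s_i\ge0,\quad z_is_i=0\quad(i\le n_{\rm in}),\qquad\quad s_i=0\quad(i>n_{\rm in}).
$$

A point $z$ minimizes a differentiable convex function $f$ over $C$ if and only if $z\perp\nabla f(z)$. Thus $z$ solves (2) exactly when $z\perp Hz+h$. Moreover, if $z\perp s$ and $z'\perp s'$, then all the products $z_is_i'$ and $z_i's_i$ are nonnegative, and

$$
(z-z')^\top(s-s')=-z^\top s'-z'^\top s\le0.\tag{4}
$$

For $p\in D$, the KKT conditions state that $y$ solves (1) if and only if, for some $z$,

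$$
y=-Q^{-1}(M^\top z+q),\qquad z\perp b-My.\tag{5}
$$

The first equation gives $b-My=Hz+h$, so the dual gradient is the vector of primal slacks.

Let $\Omega$ be the set of $p\in D$ for which some $z$ satisfies

$$
z\perp s:=Hz+h,\qquad H+\operatorname{diag}(s)\succ0.\tag{6}
$$

**Lemma 1.** *We have $\mathscr Y\subset\Omega$. For $p\in\Omega$, the vector $z$ in (6) is the only optimizer of (2).*

*Proof.* For $p\in\mathscr Y$, problem (1) is feasible and strongly convex, so (5) has a solution $(y,z)$. Let $s=b-My$. For any $v$,

$$
v^\top(H+\operatorname{diag}(s))v=(M^\top v)^\top Q^{-1}(M^\top v)+\sum_is_iv_i^2\ge0.
$$

Equality forces $M^\top v=0$ with $v$ supported on the rows of zero slack. The LICQ then gives $v=0$, so (6) holds.

Now let $p\in\Omega$, let $z$ satisfy (6), and let $z'$ be any optimizer, with $s'=Hz'+h$. For $e=z-z'$, the left side of (4) is $e^\top He\ge0$. Hence $e^\top He=0$, and $z_i's_i=0$ for all $i$, which gives $\operatorname{diag}(s)e=0$. The positive definiteness in (6) yields $e=0$. ∎

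For $p\in\Omega$, we denote this optimizer by $z(p)$ and its slack by $s(p)$.

### B. Making the dual strongly convex

The term $\operatorname{diag}(s)$ acts only on multipliers of inactive constraints, and these are zero. We can therefore freeze it at one parameter and add it to the Hessian at all nearby parameters.

**Lemma 2.** *The set $\Omega$ is open, and $z$ is locally Lipschitz on $\Omega$.*

*Proof.* Fix $p_0\in\Omega$, and let $z_0=z(p_0)$, $s_0=s(p_0)$, and $S=\operatorname{diag}(s_0)$. Choose an open ball $N\subset D$ around $p_0$ on which $H$ and $h$ are $L$-Lipschitz and $H+S\succeq mI$, with $m>0$. For $p\in N$, the strongly convex function $\frac12w^\top(H+S)w+h^\top w$ has a unique minimizer $w(p)$ over $C$, characterized by

$$
w\perp r:=(H+S)w+h.\tag{7}
$$

Since $Sz_0=0$, we have $w(p_0)=z_0$ and $r(p_0)=s_0$.

Use primes for values at a second point $p'\in N$. Then

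$$
r-r'=(H+S)(w-w')+(H-H')w'+h-h'.
$$

Taking the inner product with $w-w'$ and applying (4) gives

$$
m\|w-w'\|\le L(1+\|w'\|)\,\|p-p'\|.\tag{8}
$$

With $p'=p_0$, this shows that $w$ is bounded on $N$. With general $p'$, it then shows that $w$ is Lipschitz on $N$.

The function $r$ is thus continuous and nonnegative, so we can shrink $N$ until $r\ge s_0/2$ on $N$. By (7), $w_i=0$ whenever $S_{ii}>0$, that is, $Sw=0$. Therefore

$$
w\perp r=Hw+h,\qquad H+\operatorname{diag}(r)\succeq\tfrac12(H+S)\succ0.
$$

This is (6). Hence $N\subset\Omega$, and $z=w$ on $N$ by Lemma 1. ∎

### C. Obtaining the conservative Jacobian

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold, and let $\gamma>0$. On the open set $\Omega\supset\mathscr Y$, problem (2) has a unique optimizer $z(p)$, and the map $z$ is locally Lipschitz and definable. For $p\in\Omega$ and any*

$$
J\in\mathcal J_{P_C}\big(z-\gamma(Hz+h)\big),\qquad A\in\mathcal J_H(p),\qquad B\in\mathcal J_h(p),\tag{9}
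$$

*set*

$$
U:=J(I-\gamma H)-I,\qquad V:=-\gamma J(Az+B).
$$

*Then $U$ is invertible, and*

$$
\mathcal J_z(p):=\{-U^{-1}V:\ J,A,B\text{ as in (9)}\}
$$

*defines a conservative Jacobian of $z$ on $\Omega$.*

*Proof.* See the Appendix. ∎

**Remark 1.** The statement in [1] is that a conservative Jacobian of $z$ contains the matrices $-U^{-1}V$. Theorem 1 shows that these matrices form one. It covers the boundary of $\mathscr Y$, every $\gamma>0$, and every choice in (9). In particular, $J=\operatorname{diag}(\operatorname{sign}\lambda_1,\dots,\operatorname{sign}\lambda_{n_{\rm in}},1,\dots,1)$ is allowed, since $\lambda_i-\gamma s_i$ is positive if $\lambda_i>0$ and nonpositive if $\lambda_i=0$.

To recover the primal optimizer, let $R:=-Q^{-1}M^\top$ and $\rho:=-Q^{-1}q$, and fix conservative Jacobians $\mathcal J_R$ and $\mathcal J_\rho$ of these data.

**Corollary 1.** *On $\Omega$, problem (1) has the unique optimizer $y=Rz+\rho$. It is locally Lipschitz and definable, with conservative Jacobian*

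$$
\mathcal J_y(p)=\{RZ+A'z+B':\ Z\in\mathcal J_z(p),\ A'\in\mathcal J_R(p),\ B'\in\mathcal J_\rho(p)\}.
$$

*Proof.* Optimality follows from (5), and uniqueness from $Q\succ0$. Sums and products preserve local Lipschitz continuity and definability. Along a path, $\dot y=R\dot z+\dot Rz+\dot\rho$ almost everywhere, which is the identity required in Definition 1. Over a compact subset of $\Omega$, the graph of $\mathcal J_y$ is a continuous image of a compact set, so $\mathcal J_y$ is locally bounded with closed graph. ∎

The backpropagation and convergence analysis of [1] starts from these two statements. We do not revisit it here.

## V. Example

Consider the saturation problem of minimizing $\frac12y^2-py$ subject to $y\le1$ and $-y\le1$. Here

$$
H=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad h=\begin{bmatrix}1-p\\1+p\end{bmatrix},\qquad z(p)=\begin{bmatrix}\max\{p-1,0\}\\\max\{-p-1,0\}\end{bmatrix}.
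$$

The LICQ holds for every $p$, yet $H$ is singular. At $p=1$ we have $z=0$ and $s=(0,2)$, so the first constraint is weakly active and

$$
H+\operatorname{diag}(s)=\begin{bmatrix}1&-1\\-1&3\end{bmatrix}\succ0.
$$

Using the ordinary derivatives of the data, (9) gives $A=0$, $B=(-1,1)^\top$, and $J=\operatorname{diag}(\beta,0)$ with $\beta\in[0,1]$. Hence

$$
-U^{-1}V=\Big(\frac{\gamma\beta}{1-\beta+\gamma\beta},\ 0\Big)^\top.
$$

Thus $\mathcal J_z(1)=[0,1]\times\{0\}$, the segment joining the two one-sided derivatives of $z$.

## VI. Conclusion

We gave a direct proof of the differentiation theorem behind BP-MPC. Under the LICQ, adding the slacks to the diagonal of the dual Hessian makes it positive definite. This accounts for uniqueness, Lipschitz continuity, and invertibility. Conservativity then follows from Fermat's rule, applied to the multipliers and the slacks along a path.

## Appendix: Proof of Theorem 1

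Lemmas 1 and 2 show that $\Omega$ is an open set containing $\mathscr Y$, on which $z$ is unique and locally Lipschitz.

*Definability.* The triples $(H,h,z)$ satisfying (6) form a semialgebraic set. The graph of the optimizer over $\Omega$ is the preimage of this set under the definable map $(p,z)\mapsto(H(p),h(p),z)$, so it is definable.

*Invertibility.* Let $J\in\mathcal J_{P_C}(z-\gamma s)$. For $i\le n_{\rm in}$, complementarity makes $z_i-\gamma s_i$ negative when $s_i>0$ and positive when $z_i>0$. By (3), for every $i$,

$$
J_{ii}\ne0\ \Rightarrow\ s_i=0,\qquad\quad J_{ii}\ne1\ \Rightarrow\ i\le n_{\rm in}\text{ and }z_i=0.\tag{10}
$$

In particular $J\operatorname{diag}(s)=0$, so

$$
-U=I-J+\gamma JK,\qquad K:=H+\operatorname{diag}(s)\succ0.
$$

If $v^\top U=0$, then

$$
0=-v^\top UJv=v^\top(I-J)Jv+\gamma(Jv)^\top K(Jv).
$$

Both terms are nonnegative, so $Jv=0$. It follows that $v^\top=-v^\top U=0$. Thus $U$ is invertible.

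*Differentiation along paths.* Let $p(\cdot)$ be a path in $\Omega$, and regard $z,s,H,h$ as functions of $t$. They are absolutely continuous, because they are locally Lipschitz in $p$. For almost every $t\in(0,1)$, these functions and $p$ are differentiable, and $\dot H=A[\dot p]$ and $\dot h=B\dot p$ for all $A,B$ in (9). Fix such a $t$ and any $J,A,B$ in (9). The product rule gives

$$
\dot s=H\dot z+(Az+B)\dot p.
$$

Every $s_i$, and every $z_i$ with $i\le n_{\rm in}$, is nonnegative along the path. If one of them vanishes at $t$, it has a minimum there, so its derivative at $t$ is zero. By (10),

$$
J\dot s=0,\qquad(I-J)\dot z=0.
$$

Consequently,

$$
U\dot z+V\dot p=-(I-J)\dot z-\gamma J\dot s=0,
$$

and so $\dot z=-U^{-1}V\dot p$, as Definition 1 requires.

*Closed graph and local boundedness.* The sets in (9) are nonempty, so $\mathcal J_z(p)$ is too. Let $X\subset\Omega$ be compact. The maps $z$ and $s$ are continuous, and $\mathcal J_{P_C},\mathcal J_H,\mathcal J_h$ are locally bounded with closed graphs. Hence the tuples $(p,J,A,B)$ with $p\in X$ that satisfy (9) form a compact set. The map $(p,J,A,B)\mapsto(p,-U^{-1}V)$ is continuous on this set, since $U$ is invertible there. Its image is the graph of $\mathcal J_z$ over $X$, which is therefore compact. So $\mathcal J_z$ is locally bounded with relatively closed graph, and it is a conservative Jacobian of $z$. ∎
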